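# A (7+ε)-approximation algorithm for the facility location problem with a common matroid or gross-substitutes cost

Claude

*Autonomous unpublished manuscript*

**Abstract** A uniform capacity makes all facilities alike, and it restricts a facility only through the number of its clients. We ask which of these two features is responsible for the success of local search with add, delete and swap. We let every open facility pay the same gross-substitutes cost for the set of clients it serves. Requiring this set to be independent in a common matroid is a special case. For metric distances and arbitrary opening costs we prove that a local optimum costs at most 7 times the optimum. With arbitrary opening costs, the previous guarantee beyond uniform capacities was a factor of $15+\epsilon$, due to Friggstad and Wu and limited to partition matroids. We also show that the factor 3 known for uniform capacities already fails for partition matroids, and that the locality gap is unbounded if the common constraint is merely closed under subsets.

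**Keywords** Facility location · Local search · Matroids · Gross substitutes

**Mathematics Subject Classification** 90B80 · 68W25 · 90C27 · 05B35

## 1 Introduction

An instance of facility location consists of clients $C$, locations $F$, opening costs $f_i\ge 0$ for $i\in F$, and a metric $c$ on $F\cup C$. A solution opens some facilities and assigns each client to one of them, paying the opening costs and the distances travelled. We add one ingredient: a facility that serves the set $X\subseteq C$ pays an *operating cost* $\omega(X)\in[0,\infty]$. The function $\omega$ is nondecreasing, has $\omega(\emptyset)=0$, and is the same for all facilities. A location can be opened only once.

A uniform capacity $U$ is the case where $\omega(X)$ is $0$ for $|X|\le U$ and $\infty$ otherwise. Korupolu et al. [15] showed that local search with the operations `add`, `delete` and `swap` then gives an (8,5)-approximation. Here a $(\gamma,\gamma')$-approximation is a solution costing at most $\gamma$ times the facility cost plus $\gamma'$ times the service cost of an optimum. Chudak and Williamson [7] improved this to (6,5). Aggarwal et al. [1] obtained the tight bound (3,3), which matches the locality gap without capacities [3]. For unequal capacities, larger moves give a factor of $5+\epsilon$ [5].

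Does the theorem of [1] hold because a capacity only counts clients, or because all facilities are alike? To separate the two, we call $\omega$ a *gross-substitutes cost* if the following hold for all sets $X,Y$ of finite cost.

**augmentation** If $|X|<|Y|$, then some $j\in Y-X$ has $\omega(X+j)+\omega(Y-j)\le\omega(X)+\omega(Y)$.

**exchange** If $|X|=|Y|$ and $j'\in X-Y$, then some $j\in Y-X$ has $\omega(X-j'+j)+\omega(Y+j'-j)\le\omega(X)+\omega(Y)$.

These conditions say that $\omega$ is M$^\natural$-convex [18], which corresponds to the gross substitutes property of $-\omega$ [10,14]. Standard examples [17] are:

1. the function that is $0$ on the independent sets of a matroid and $\infty$ elsewhere;
2. a sum of convex congestion costs $\varphi_L(|X\cap L|)$ over a laminar family of client groups $L$;
3. the minimum cost of matching $X$ into a set of machines or time periods, of which every facility has its own copy.

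We prove that for any common gross-substitutes cost a local optimum is a (7,7)-approximation. So counting is not needed for a constant locality gap. The constant 3, however, does not survive. For partition matroids the gap is at least $127/42$, and no guarantee of the form $(\gamma,3)$ holds. Nor is it enough that the facilities are alike: for a general common constraint closed under subsets, the gap is unbounded.

The closest earlier work is that of Friggstad and Wu [9], who introduced the case of a common matroid. With the same three operations they obtain $1+\sqrt2+\epsilon$ when all opening costs are equal, and $15+\epsilon$ for arbitrary opening costs when the matroid is a partition matroid. They also show that giving each facility its own matroid makes the problem as hard as set cover. Our result lowers 15 to 7 and removes the restriction to partition matroids. To our knowledge, no constant factor was known for a general matroid with arbitrary opening costs, and gross-substitutes operating costs have not been considered before.

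The analysis in [1] reroutes clients using the fact that any client can take the place of any other. The analysis of partition matroids in [9] handles each part separately. Neither is possible in a general matroid, so we argue with prices on the clients. Our main observation is that, *once the prices are fixed*, every facility splits into numbered slots that hold one client each, and the value of slot $k$ is a 1-Lipschitz function of the location. We merge the prices of all the test operations into one vector, so that a single system of slots serves for the whole proof.

The test operations must then be chosen before the slots are known, and we choose them from distances alone, by a greedy matching. A map of bounded congestion defined through distances also appears in [9], as does the uncrossing of price vectors, which is used there to prove supermodularity of the service cost. Our path decomposition follows [1,7], with slots in place of facilities. The trees of Sect. 4 are related to the response trees of Kalyanasundaram and Pruhs [13], used in [2] to analyze greedy assignment with augmented capacities (see also [6]).

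## 2 Preliminaries

For $T\subseteq F$ let $f(T)=\sum_{i\in T}f_i$. The *service cost* $g(T)$ is the minimum of
$$\sum_{i\in T}\Big(\omega(N(i))+\sum_{j\in N(i)}c_{i,j}\Big)$$
over all partitions of $C$ into possibly empty sets $N(i)$, $i\in T$. Let $\mathrm{cost}(T)=f(T)+g(T)$. We assume $g(F)<\infty$, and until the end of Sect. 4 we assume that $\omega$ is a gross-substitutes cost.

The algorithm starts from $S=F$ and applies any of the following operations that lowers $\mathrm{cost}(S)$.

**Add** Replace $S$ by $S+i$, where $i\notin S$.

**Delete** Replace $S$ by $S-s$, where $s\in S$.

**Swap** Replace $S$ by $S-s+i$, where $s\in S$ and $i\notin S$.

From now on $S$ is a local optimum and $O$ a global optimum. We fix optimal assignments for both and write $N_S(s)$ and $N_O(o)$ for their client sets.

For a vector of *prices* $\alpha\in\mathbb R^C$ define
$$v_i(\alpha)=\max_{X\subseteq C}\Big(\sum_{j\in X}(\alpha_j-c_{i,j})-\omega(X)\Big),\qquad L_T(\alpha)=\sum_{j\in C}\alpha_j-\sum_{i\in T}v_i(\alpha).$$
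Each $v_i$ is nondecreasing, and clearly $L_T(\alpha)\le g(T)$. We use three known facts, in which $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

**Proposition 1** ([16], [17, Chaps. 8 and 11]; see also [4,14])

1. *$v_i(\alpha\vee\alpha')+v_i(\alpha\wedge\alpha')\le v_i(\alpha)+v_i(\alpha')$ for all $\alpha,\alpha'$.*
2. *If $g(T)<\infty$, then $g(T)=L_T(\alpha)$ for some $\alpha$.*
3. *Given a value oracle for $\omega$, one can compute $g(T)$, and an optimal assignment if it is finite, in polynomial time.*

The first is the submodularity of the conjugate of an M$^\natural$-convex function. The other two are the duality theorem and the algorithm for valuated matroid intersection. For matroids, direct proofs of the first two are in [9].

If $g(T)=\infty$, then $L_T$ is unbounded above. Indeed, the sets of finite cost form a matroid, so Edmonds' covering theorem [8] gives a set $X$ with $|X|>|T|\,\mathrm{rank}(X)$. Prices $t>0$ on $X$ and $0$ elsewhere then give $L_T\ge t$.

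Let $E(\alpha)=g(S)-L_S(\alpha)$. This function is nonnegative and submodular, so
$$E(\alpha\vee\alpha')\le E(\alpha)+E(\alpha'),\qquad E(\alpha\wedge\alpha')\le E(\alpha)+E(\alpha').\tag{1}$$
The usual bound on the service cost, proved for capacities in [15] and for matroids in [9], follows at once.

**Lemma 1** $g(S)\le g(O)+f(O-S)$.

*Proof* This is clear if $O\subseteq S$. Otherwise, for each $o\in O-S$ choose $\alpha^o$ with $L_{S+o}(\alpha^o)=g(S+o)$. Adding $o$ does not improve $S$, so $E(\alpha^o)+v_o(\alpha^o)\le f_o$. For $\alpha=\bigwedge_o\alpha^o$, inequality (1) and the monotonicity of $v_o$ give
$$f(O-S)\ge E(\alpha)+\sum_{o\in O-S}v_o(\alpha)=g(S)-L_{S\cup O}(\alpha)\ge g(S)-g(O).\qquad\square$$

The main work is to show that $f(S)\le 6\,\mathrm{cost}(O)$. Together with Lemma 1 this gives our result.

**Theorem 1** *For metric facility location with arbitrary opening costs and a common gross-substitutes operating cost, every local optimum $S$ under add, delete and swap satisfies $\mathrm{cost}(S)\le 7\,\mathrm{cost}(O)$.*

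For polynomial running time we follow [15] and accept an operation only if it saves more than $(\epsilon/3n)\,\mathrm{cost}(S)$, where $n=|F|$ and $0<\epsilon<1$. With integer data there are then $O(n\epsilon^{-1}\log(2+\mathrm{cost}(F)))$ steps, each taking polynomial time with a value oracle for $\omega$. We will see that the guarantee becomes $7/(1-\epsilon)$.

Section 3 bounds the facility cost, assuming one inequality about paths, which is proved in Sect. 4. Section 5 contains the two lower bounds.

## 3 Bounding the facility costs

We may assume $S-O\neq\emptyset$, since otherwise $f(S)\le f(O)$.

For a set $A$ of finite cost and $j\in A$, let
$$\delta_i(j,A)=c_{i,j}+\omega(A)-\omega(A-j)$$
be the marginal cost of $j$ when facility $i$ serves $A$. A *slot* is a pair $(i,k)$ with $i\in F$ and $1\le k\le|C|$. Its *value* at prices $\alpha$ is
$$u_{i,k}(\alpha)=\max\Big(0,\ \max_{|A|\ge k,\ \omega(A)<\infty}\ \min_{j\in A}\big(\alpha_j-\delta_i(j,A)\big)\Big),$$
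which is $0$ if there is no such $A$. For a matroid, this is the $k$th largest weight in a maximum weight independent set for the weights $\alpha_j-c_{i,j}$ (compare Gale [11]).

The value is nondecreasing in $\alpha$. Since all facilities have the same $\omega$, the triangle inequality gives
$$|u_{i,k}(\alpha)-u_{i',k}(\alpha)|\le c_{i,i'}.\tag{2}$$
The next lemma is closely related to the law of aggregate demand [12].

**Lemma 2** $v_i(\alpha)=\sum_k u_{i,k}(\alpha)$.

*Proof* Let $V(t)$ be the value of $v_i$ when every price is lowered by $t$. This function is continuous, piecewise linear, and zero for large $t$. Take $t>0$ that is neither a breakpoint nor one of the numbers $u_{i,k}=u_{i,k}(\alpha)$, and let $X$ attain $V(t)$. Then $V'(t)=-|X|$. We claim that $u_{i,k}>t$ exactly when $k\le|X|$.

Removing a client does not improve $X$, so $\alpha_j-\delta_i(j,X)\ge t$ for all $j\in X$. Hence $u_{i,k}>t$ for $k\le|X|$.

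Suppose $u_{i,k}>t$ for some $k>|X|$. Then some set $A$ with $|A|>|X|$ has $\alpha_j-\delta_i(j,A)>t$ for all $j\in A$. By augmentation, some $j\in A-X$ satisfies $\delta_i(j,X+j)\le\delta_i(j,A)<\alpha_j-t$. So $X+j$ is better than $X$, a contradiction.

Integrating $-V'(t)=|\{k:u_{i,k}>t\}|$ over $t>0$ proves the lemma. □

We now choose the test operations. Examine the pairs $(s,o)$ with $s\in S-O$ and $o\in O-S$ in nondecreasing order of distance. If $s$ is still unmatched and $o$ has fewer than four partners, make $s$ a *partner* of $o$, and set $\mu(s)=o$ and $d_s=c_{s,o}$. If $s$ is never matched, set $d_s=\infty$. A pair with $c_{s,o}<d_s$ was rejected while $s$ was unmatched. Therefore
$$c_{s,o}<d_s\quad\Longrightarrow\quad o\text{ has four partners } s',\text{ each with } d_{s'}\le c_{s,o}.\tag{3}$$
The test operation for $s$ swaps it with $\mu(s)$, or deletes it if it is unmatched.

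Call the slots of facilities in $S\cap O$ *shared*, and the slots of facilities in $S-O$ *nodes*. For a node $x=(s,k)$ let $d_x=d_s$ and
$$r_x(\alpha)=\max(0,\ u_x(\alpha)-d_x).$$

**Lemma 3** *There are prices $\alpha$ for which*
$$f(S-O)+g(S)\le 4f(O-S)+\sum_{j\in C}\alpha_j-\sum_{y\text{ shared}}u_y(\alpha)-\sum_{x\text{ node}}r_x(\alpha).$$

*Proof* For unmatched $s$, read $f_{\mu(s)}$ and $v_{\mu(s)}$ as zero. Let $T_s$ be the result of the test operation for $s$. Local optimality gives $g(T_s)\ge g(S)+f_s-f_{\mu(s)}$. Whether or not $g(T_s)$ is finite, there are therefore prices $\alpha^s$ with $L_{T_s}(\alpha^s)\ge g(S)+f_s-f_{\mu(s)}$. By Lemma 2, inequality (2) and the nonnegativity of slot values,
$$f_s-f_{\mu(s)}\le v_s(\alpha^s)-v_{\mu(s)}(\alpha^s)-E(\alpha^s)\le\sum_k\min\big(u_{s,k}(\alpha^s),d_s\big)-E(\alpha^s).$$
Let $\alpha=\bigvee_s\alpha^s$. Slot values are nondecreasing in the prices, and $E(\alpha)\le\sum_sE(\alpha^s)$ by (1). Summing over $s\in S-O$ gives
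$$f(S-O)-4f(O-S)\le\sum_{x\text{ node}}\min(u_x(\alpha),d_x)-E(\alpha).$$
Now expand $E(\alpha)$ by Lemma 2 and use $u_x-\min(u_x,d_x)=r_x$. □

We fix these prices and omit them from the notation. The next step is to seat the clients in slots.

Let $s\in S$ and $A=N_S(s)$. Choose $j\in A$ minimizing $\alpha_j-\delta_s(j,A)$, give it the slot $(s,|A|)$, and set $S_j=\delta_s(j,A)$. Repeat with $A-j$ until no client remains. This gives every client its own *$S$-slot*. The same procedure for $O$ gives it an *$O$-slot* and a number $O_j$. By the definition of slot values,
$$\alpha_j\le S_j+u_{S\text{-slot of }j},\qquad \alpha_j\le O_j+u_{O\text{-slot of }j}.\tag{4}$$
The marginal costs telescope, so $\sum_jS_j=g(S)$ and $\sum_jO_j=g(O)$. Since $\omega$ is nondecreasing, $S_j$ and $O_j$ are at least the distances from $j$ to its facilities in $S$ and $O$.

Regard each client as an arc from its $S$-slot to its $O$-slot. A slot has at most one arc entering and at most one leaving, and only a shared slot can have both. So the arcs form vertex-disjoint paths and cycles. For such a component $p$ let
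$$S(p)=\sum_{j\in p}S_j,\qquad O(p)=\sum_{j\in p}O_j,\qquad \mathrm{val}(p)=\sum_{j\in p}\alpha_j-\sum_{y\in p\text{ shared}}u_y.$$
Summing (4) along $p$ leads to three cases.

1. If $p$ is a cycle or ends at a shared slot, the head of every arc is shared. Then $\mathrm{val}(p)\le O(p)$.
2. If $p$ starts at a shared slot, the tail of every arc is shared. Then $\mathrm{val}(p)\le S(p)$.
3. Otherwise $p$ is a *swap path*, from a node $x=(s,k)$ to a slot $(o_x,k_x)$ with $o_x\in O-S$. We call $x$ *busy* and put $\ell_x=S(p)+O(p)$ and $b_x=\mathrm{val}(p)-O(p)$. Then
$$c_{s,o_x}\le\ell_x,\qquad b_x\le u_x+\ell_x,\qquad b_x\le u_{o_x,k_x}.\tag{5}$$

The following bound on the swap paths is proved in the next section.

**Lemma 4** $\displaystyle\sum_{x\text{ busy}}b_x\le 3\sum_{x\text{ busy}}\ell_x+\sum_{x\text{ node}}r_x$.

Combining Lemma 4 with the three cases, we get
$$\sum_{j}\alpha_j-\sum_{y\text{ shared}}u_y\le\sum_p\mathrm{val}(p)\le 3g(S)+4g(O)+\sum_{x\text{ node}}r_x.$$
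Lemma 3 now yields
$$f(S-O)\le 4f(O-S)+2g(S)+4g(O).\tag{6}$$
By Lemma 1 the right side is at most $6f(O-S)+6g(O)$. Adding $f(S\cap O)$ to both sides gives the following theorem, and with it Theorem 1.

**Theorem 2** *Under the assumptions of Theorem 1, $f(S)\le 6\,\mathrm{cost}(O)$.*

In the polynomial time version, each local optimality inequality is weaker by $\eta=(\epsilon/3n)\,\mathrm{cost}(S)$. Lemma 3 then loses $|S-O|\eta$ and is used once. Lemma 1 loses $|O-S|\eta$ and is used three times in all. The total loss is at most $3n\eta$, so $(1-\epsilon)\,\mathrm{cost}(S)\le7\,\mathrm{cost}(O)$.

## 4 Paying for the swap paths

The *children* of a busy node $x$ are the nodes $(s',k_x)$, where $s'$ is a partner of $o_x$. Other nodes have no children. Distinct swap paths end at distinct slots, so every node has at most one parent. For a child $y$ of $x$, inequalities (2) and (5) give $u_y\ge b_x-d_y$, and hence
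$$r_y\ge b_x-2d_y.\tag{7}$$

The parent relation may have cycles, so we unfold it. Given a node and an integer $N$, form the tree rooted at that node by listing children repeatedly down to depth $N$. A node may occur several times in this finite tree.

A vertex of the tree is *active* if it is a busy node at depth less than $N$. Define the *surplus* of a vertex, from the leaves upwards, by
$$\tau_x=\begin{cases}r_x+3\ell_x-b_x+z_x&\text{if $x$ is active},\\ r_x&\text{otherwise},\end{cases}$$
where $z_x$ is the total surplus of the children of $x$. An active vertex with $d_x<\infty$ has $b_x\le r_x+d_x+\ell_x$ by (5), and so
$$\tau_x\ge z_x+2\ell_x-d_x.\tag{8}$$

**Lemma 5** *Every vertex $x$ of the tree has $\tau_x\ge\min(r_x,d_x)$. In particular $\tau_x\geq 0$.*

*Proof* Let $x_0$ be a deepest vertex that violates the claim. Then $x_0$ is active, and all its proper descendants have nonnegative surplus. We construct an infinite sequence of active vertices $x_0,x_1,\dots$, each a child of the previous one, which is impossible in a finite tree.

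We use the subscript $i$ for $x_i$, and write $s_i$ for its facility. Put
$$D_i=\ell_0+\sum_{h=1}^i(d_h+\ell_h),\qquad e_i=\begin{cases}\ell_i&\text{if }\ell_i<d_i,\\ z_i&\text{otherwise}.\end{cases}$$
By (5) and the triangle inequality, $c_{s_0,o_i}\le D_i$. The sequence will satisfy
$$2D_i+z_i<2d_0,\tag{9}$$
$$b_i>2D_i+z_i+e_i.\tag{10}$$

Consider $i=0$. Inequality (9) is trivial if $d_0=\infty$, and otherwise follows from (8) and $\tau_0<d_0$. It implies $\ell_0<d_0$, so $e_0=\ell_0$. Then (10) is exactly the assumption $\tau_0<r_0$.

Suppose $x_i$ has been found. By (9), $c_{s_0,o_i}\le D_i<d_0$. So (3) shows that $x_i$ has four children $y$, each with $d_y\le D_i$. Let $x_{i+1}$ be a child of least surplus, and drop the subscript $i+1$ from its parameters. Then $z_i\ge4\tau$. By (7) and (10),
$$r\ge b_i-2D_i>z_i\ge\tau.$$
Thus $x_{i+1}$ is active. As it satisfies the lemma, it has $\tau\ge d$.

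We also have $d\le e_i$. If $\ell_i<d_i$, this follows from (3) for the pair $(s_i,o_i)$. Otherwise it follows from $d\le\tau\le z_i$.

Using $\tau\ge d$ three times and (8) once,
$$z_i\ge4\tau\ge 3d+(z+2\ell-d)=z+2(d+\ell),$$
which gives (9) for $i+1$. Next, by the definition of surplus, (7) and (10),
$$\begin{aligned}b&=r+3\ell+z-\tau\\&\ge b_i-2d+3\ell+z-\tau\\&>(2D_i+4\tau+d)-2d+3\ell+z-\tau\\&=2D_{i+1}+z+\ell+3(\tau-d).\end{aligned}$$
It remains to see that $\ell+3(\tau-d)\ge e_{i+1}$. If $\ell<d$, this holds because $\tau\ge d$. If $\ell\ge d$, it holds because (8) gives $\tau-d\ge z$. So (10) holds for $i+1$. □

*Proof of Lemma 4* Let $w_x=r_x+3\ell_x-b_x$ for busy nodes and $w_x=r_x$ for the others. We show that the sum $W$ of $w_x$ over any connected component of the parent relation is nonnegative. As each node has at most one parent, a component is either a rooted tree or contains exactly one cycle.

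If it is a rooted tree, unfold it from its root with $N$ larger than its height. The surplus of the root is $W$, and Lemma 5 applies.

If it has a cycle of length $K$, unfold it from a node on the cycle. Each node $y$ of the component occurs once at each of the depths $t_y,t_y+K,t_y+2K,\dots$ up to $N$, for some $t_y$. Once $N\ge\max_yt_y$, increasing $N$ by $K$ adds one occurrence of every node above the last level and leaves the set of nodes on the last level unchanged. So the surplus of the root changes by exactly $W$. This surplus is nonnegative for every $N$, and hence $W\ge0$. □

## 5 Two lower bound examples

In our first example the clients have colours, and a facility may serve at most one client of each colour. Like the tight example of [1], it is built on the axis-parallel lines of a grid.

Fix $m\ge2$ and $q>3$, and let $\beta_h=2^{m-1}+2^h$ for $1\le h\le m+1$. Take a tree with vertices $P_1,\dots,P_m$ and $Q_0,\dots,Q_{m-1}$. It has an edge $P_hQ_0$ of length $\beta_h$ for every $h$, and an edge $P_hQ_h$ of length $\beta_{h+1}$ for every $h<m$. The tree distance from $P_h$ to $Q_0$ is $\beta_h$. Its distance to any other $Q$-vertex is at least $\beta_{h+1}$, because any two edges have total length at least $2^m\ge\beta_{h+1}-\beta_h$.

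Replace each tree vertex by a *class* of $M=q^{2m-1}$ facilities, indexed by vectors over $\mathbb Z_q$ with one coordinate for each tree edge. For a tree edge $e$ and $a\in\mathbb Z_q$, form a perfect matching $(e,a)$ between the two classes of $e$. It joins each vector in the $P$-class to the vector in the $Q$-class obtained by adding $a$ to coordinate $e$. Its edges have the length of $e$.

A colour of *type* $(i,a)$ has a client at the midpoint of each edge of the matchings $(P_iQ_0,a)$ and $(P_hQ_h,a)$, $h<i$. For every $a$ we take $2^{m-i-1}$ colours of type $(i,a)$ if $i<m$, and one colour of type $(m,a)$. Distances are shortest path distances. The opening costs are
$$(q-3)2^{m-h}\beta_{h+1}\ \text{ in }P_h,\qquad (q-3)2^m\ \text{ in }Q_0,\qquad 0\ \text{ in the other classes}.$$

Let $S$ be the union of the $P$-classes and $O$ the union of the $Q$-classes. In both, every client can be served by an endpoint of its edge, which is a nearest facility. A colour of type $(m,a)$ has $mM$ clients, and $O$ consists of the $mM$ cheapest facilities. So $O$ is optimum.

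**Lemma 6** *$S$ is a local optimum.*

*Proof* No client can be served more cheaply than in $S$, so adding a facility does not help. Suppose we close $s\in P_h$, possibly open one facility $o$, and obtain a feasible solution. For each $a$, the facility $s$ served $2^{m-h}$ colours, namely those of the types $(i,a)$ with $i\ge h$. Fix one of them.

Its client at $s$ moves to another facility. If that facility had a client of the same colour, this client moves too, and so on. The chain ends at $o$ or in a class $P_{i'}$ with $i'>i$. A moving client leaves its edge through one of the two endpoints. So the increase in cost along the chain is the length of a walk from $s$ to the end of the chain, in which some steps are free. A free step follows an edge of this colour from a $P$-class to a $Q$-class.

If the walk ends in $P_{i'}$, it contains a step from $Q_0$ to $P_{i'}$. That step costs $\beta_{i'}\ge\beta_{h+1}$.

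Suppose the walk ends at $o$, and let $e$ be one of the at most three tree edges between the classes of $s$ and $o$. If the walk crosses $e$ more than once, it does so in both directions and pays the length of $e$. If it crosses $e$ once and for free, then coordinate $e$ of $o$ minus that of $s$ equals $a$. Hence, for all but at most three values of $a$, the walk pays the full tree distance between the two classes.

The service cost therefore rises by at least $(q-3)2^{m-h}\beta_h=f_s-f_o$ if we open $o\in Q_0$. In every other case it rises by at least $(q-3)2^{m-h}\beta_{h+1}=f_s$. □

Let $\Phi=2^{-m}\sum_{h=1}^m2^{m-h}\beta_{h+1}=(2^m-1)/2+2m$. The edges of a colour of type $(i,a)$ have total length $M(\sum_{h\le i}\beta_{h+1}-2^i)$, and its clients pay half of this. Divide all costs by $Mq2^m$ and let $q\to\infty$. In the limit,
$$f(O)=1,\qquad f(S)=\Phi,\qquad g(S)=g(O)=\frac12\Big(\Phi-\frac{m+1}2\Big),$$
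and so
$$\mathrm{cost}(S)=\frac{m+1}{2}\,f(O)+3g(O).$$
For $m=6$ we get $\mathrm{cost}(S)=63.5$ and $\mathrm{cost}(O)=21$. As $m$ can also be taken arbitrarily large, we have proved the following.

**Theorem 3** *For a common partition matroid, the locality gap of add, delete and swap is at least $127/42>3$. There is no constant $\gamma$ for which every local optimum is a $(\gamma,3)$-approximation.*

Our second example drops the gross-substitutes assumption. For $k\ge2$, the clients are the cells of an array with $2k^2$ rows and $k$ columns. Let $\omega(X)=0$ if $X$ lies within one row or one column, and $\omega(X)=\infty$ otherwise. The metric is a star with unit edges and one leaf for each row. Each leaf holds the clients of its row and one facility, and the centre holds $k$ facilities. Every opening cost is $2k^2$.

Let $S$ consist of the leaf facilities. Its service cost is zero, so no add or swap improves it. Suppose one facility is deleted, and label each remaining facility with a row or column that contains its clients. If $t$ facilities are labelled with columns, then at least $t+1$ rows are not labels. The clients of such a row go to $k$ different column facilities, so $t\ge k$. A column facility serves at most one client at distance zero. Hence at least $(t+1)k-t\ge k^2$ clients travel distance 2, and the deletion saves nothing.

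So $S$ is a local optimum of cost $4k^4$. Serving the columns from the centre costs only $4k^3$.

**Theorem 4** *If the common constraint is only assumed to be closed under subsets, the locality gap of add, delete and swap is unbounded. This holds even with equal opening costs and optimal reassignment of all clients after each operation.*

## 6 Conclusions

Add, delete and swap have a constant locality gap whenever the facilities share a gross-substitutes operating cost. We have not determined the constant, which lies between $127/42$ and $7$. Our swaps are chosen without looking at the clients, whereas the tight analysis in [1] weights each swap by the clients that its two facilities share. Combining such weights with slots, which become known only after the swaps are fixed, seems the natural route to a smaller bound.
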